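\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Pl}{Proposition}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\begin{document}
\title{Universality of the Nash Value for Differential Games with Simple Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets can be the Nash value, that is, the set of Nash equilibrium
payoffs, of a two person differential game with simple motions, polytopes as
control sets and piecewise linear terminal payoffs. If each payoff is convex or
concave, the Nash value is a finite union of polygons. Without this assumption
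every nonempty compact subset of the plane occurs, in a fixed dimension and with
a bounded number of linear pieces. A nonempty compact set whose least first
coordinate is rational is the Nash value of such a game with rational data if
and only if it is effectively closed. In particular, there is a game with
rational data none of whose Nash equilibrium payoffs is computable.
\end{abstract}

\section{Introduction}

This paper is concerned with the possible shapes of the set of Nash equilibrium
payoffs in a two person differential game. A.F.~Kononenko \cite{Kon} and
A.F.~Kleimenov \cite{Kle} studied this set by means of punishment strategies.
Yu.~Averboukh \cite{Av} characterized it by an infinitesimal condition. He
applied the condition to a game with simple motions and piecewise linear
payoffs, and found that at each position the set is a point or a segment. We
examine how far such explicit descriptions can go within the same class of
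games.

They extend to convex or concave payoffs. Our main result is that for general
piecewise linear payoffs nothing beyond nonemptiness and compactness can be said
about the set. Moreover, if the data are rational, it may be impossible to
compute even one of its points.

An earlier limitation of the method of \cite{Av} is that a continuous value
function need not exist \cite[Example 3.2]{Av2}; in that example there are at
most two equilibrium payoffs at each position. The results closest to ours
concern finite games. The sets of equilibrium payoffs of bimatrix games are
exactly the nonempty finite unions of rectangles \cite{LSV}. Games with more
players are universal for algebraic and compact semialgebraic sets
\cite{Dat,VV}, but their equilibrium sets are always semialgebraic. For planar
zero-sum differential games with simple motions and piecewise linear data, exact
constructions of the value were studied in \cite{Sha}. Undecidability is known
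for multidimensional mean-payoff games \cite{Vel} and for constant-rate systems
with obstacles \cite{Kri}.

Like the last two papers, we use counter machines \cite{Min}. Their simulation
by piecewise linear maps is a standard device, cf.\ \cite{KCG}. The two markers
in section \ref{sec_ex} are modelled on the pebble games of finite model theory
\cite{KV}.

\section{Preliminaries}

We consider the system with simple motions
\begin{equation}\label{sys}
 \dot x=u,\quad \dot y=v,\quad t\in[0,T],\quad u\in P,\quad v\in Q .
\end{equation}
Put $X=(x,y)$. Player I chooses $u$ and maximizes $\sigma_1(X(T))$. Player II
chooses $v$ and maximizes $\sigma_2(X(T))$. We write
$\sigma=(\sigma_1,\sigma_2)$.

A function is called piecewise linear if it is built from finitely many affine
functions by maxima, minima and linear combinations. It is called rational if
all coefficients can be taken rational. For maps these terms apply to each
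coordinate.

\begin{De}
The game is \emph{polyhedral} if $P$, $Q$ are compact convex polytopes and
$\sigma_1$, $\sigma_2$ are piecewise linear. A polyhedral game is
\emph{rational} if $T$, the vertices of $P$ and $Q$, and the functions
$\sigma_1$, $\sigma_2$ are rational.
\end{De}

The initial position is always $t=0$, $X=0$. By ${\rm Sol}$ denote the set of
motions of (\ref{sys}) from this position under measurable controls. It is
compact in the uniform norm. The Nash value $\N$ is the set of Nash equilibrium
payoffs at this position in the class of feedback strategies, as defined in
\cite[Section 2]{Av}.

Let $\omega_i(t,X)$ be the value of the zero-sum game in which the $i$-th player
maximizes $\sigma_i(X(T))$ and the other player minimizes it. The only property
of $\N$ that we need is the following known characterization \cite{Kle}. In
\cite[Section 3]{Av} it appears as the statement that the Nash value is the
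largest map satisfying conditions (N1)--(N3). A pair $J=(J_1,J_2)$ belongs to
$\N$ if and only if there is $X(\cdot)\in{\rm Sol}$ such that
\begin{equation}\label{char}
 \sigma(X(T))=J,\qquad \omega_i(t,X(t))\leq J_i,\quad t\in[0,T],\ i=1,2 .
\end{equation}
The set $\N$ is nonempty and compact.

System (\ref{sys}) satisfies the Isaacs condition. Hence $\omega_i$ does not
change if one of the players, either one, is allowed to use nonanticipating
strategies \cite{KS,ES}. Below, ``a player can ensure'' refers to such
strategies.

We write $s^+=\max\{s,0\}$. The symbol $\|\cdot\|$ denotes the sum of the moduli
of the coordinates, ${\rm dist}$ is the corresponding distance to a set, and
$|\cdot|_\infty$ is the maximum norm. A square is a ball of $|\cdot|_\infty$ in
$\R^2$.

A point is \emph{computable} if some algorithm produces rational approximations
to it with any prescribed accuracy. A compact set $K\subset\R^2$ is
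\emph{effectively closed} if $\R^2\setminus K$ is the union of a recursively
enumerable family of open squares with rational centers and radii.

\section{Main result}\label{sec_main}

The payoffs in the example of \cite{Av} are $-|x-y|$ and $y$. Both are concave,
so that example is covered by the following statement.

\begin{Pl}\label{pl_convex}
Suppose that each of the two payoffs of a polyhedral game is convex or concave.
Then $\N$ is a finite union of points, segments and convex polygons.
\end{Pl}

If the assumption is dropped, every compact set appears.

\begin{Th}\label{th_univ}
Let $T=14$. There exist rational polytopes $P\subset\R^6$, $Q\subset\R^{17}$ and
rational piecewise linear functions $\sigma_1(X,c)$, $\sigma_2(X,c)$ on
$\R^{23}\times\R^3$ with the following property. For every compact set
$K\subset[0,1]^2$ that meets the side $\{0\}\times[0,1]$ there is $c\in[0,1]^3$
such that the game with payoffs $\sigma_i(\cdot,c)$ has Nash value $K$.

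Consequently, every nonempty compact subset of $\R^2$ is the Nash value of a
game with these $P$, $Q$ and with payoffs
$\lambda\sigma_i(\cdot,c)+\kappa_i$, where $\lambda>0$, $\kappa_i\in\R$.
\end{Th}

\begin{Remark}
One can regard $c$ as a phase variable with $\dot c=0$. Then all the sets $K$ in
the first part of Theorem \ref{th_univ} are Nash values of a single game at
different initial positions. The graph of the multivalued map characterized in
\cite{Av} then has Cantor sets among its sections. In particular, it is not
semialgebraic.
\end{Remark}

In Theorem \ref{th_univ} the set is stored in three real numbers. The next
theorem deals with games that have a finite description.

\begin{Th}\label{th_eff}
Let $K\subset\R^2$ be a nonempty compact set such that $\min\{J_1:J\in K\}$ is
rational. Then $K$ is the Nash value of a rational polyhedral game if and only
if $K$ is effectively closed.

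One can take $T=14$ and fixed polytopes $P\subset\R^6$, $Q\subset\R^{23}$. If
$K\subset[0,1]^2$ meets $\{0\}\times[0,1]$, then the payoffs are obtained
algorithmically from a program enumerating the complement of $K$.
\end{Th}

For example, the unit circle and the Mandelbrot set are Nash values of rational
polyhedral games. (The least first coordinate of the Mandelbrot set is $-2$, and
its complement is enumerated by the escape test.)

\begin{coll}\label{cor_noncomp}
There is a rational polyhedral game none of whose Nash equilibrium payoffs is
computable.
\end{coll}

\begin{coll}\label{cor_noapprox}
No algorithm, given a rational polyhedral game, always finds a rational point
$J$ with ${\rm dist}(J,\N)<1/2$. This remains true for games with
$\N\subset\{(0,0),(0,1)\}$.
\end{coll}

These two statements have no zero-sum counterpart: the functions $\omega_i$ of a
rational polyhedral game can be computed with any accuracy (see the proof of
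Theorem \ref{th_eff}). Corollary \ref{cor_noncomp} also shows that, in general,
no computable pair of functions satisfies the sufficient conditions of
\cite[Corollary 1]{Av}, or any weaker sufficient conditions.

\begin{Remark}
The dimensions are not claimed to be minimal. The rationality of $\min J_1$ is
used only in the ``if'' part of Theorem \ref{th_eff}. We do not characterize the
Nash values of rational games without this assumption.
\end{Remark}

The game behind both theorems is described in section \ref{sec_ex}. All proofs
are given in section \ref{sec_proofs}.

\section{Example}\label{sec_ex}

Let $F:\R^d\to\R^d$ and $g:\R^2\times\R^d\to\R$ be rational piecewise linear,
with $F([0,1]^d)\subset[0,1]^d$. For $c\in[0,1]^d$ put
$$Z(c)\triangleq\{J\in[0,1]^2:\ g(J,F^k(c))\leq0\ \text{ for all }k\geq0\},$$
where $F^k$ is the $k$-th iterate. We construct a game whose Nash value is
$Z(c)$, provided that this set meets the side $\{0\}\times[0,1]$.

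First we rescale the orbits of $F$ so that they have finite length. In the
expressions for $F$ and $g$ multiply every constant term by a new variable $s$.
This gives positively homogeneous piecewise linear maps $\hat F(c,s)$ and
$\hat g(J,c,s)$, which coincide with $F$ and $g$ at $s=1$. Put $n=d+3$ and
define on $\R^n$
$$\Phi(J,c,s)\triangleq\mu\,\big(J,\hat F(c,s),s\big),\qquad
  \gamma(J,c,s)\triangleq\mu\,\hat g(J,c,s)^+ .$$
Here $\mu\in(0,1/2]$ is a rational number so small that $\Phi$ and $\gamma$ are
$1$-Lipschitz with respect to $\|\cdot\|$. Note that $\Phi(0)=0$ and
$\gamma(0)=0$. Now fix $c\in[0,1]^d$ and put $w(J)\triangleq(J,c,1)/n$. By
homogeneity,
\begin{equation}\label{orbit}
 \Phi^k(w(J))=\frac{\mu^k}{n}\big(J,F^k(c),1\big),\qquad
 \gamma\big(\Phi^k(w(J))\big)=\frac{\mu^{k+1}}{n}\,g(J,F^k(c))^+ .
\end{equation}

Let $T=14$. Player I controls $x=(a,b,e,\rho,p_1,p_2)\in\R^6$. The polytope $P$
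is given by
$$\dot a\geq0,\quad \dot b\geq0,\quad \dot a+\dot b+|\dot e|\leq1,\qquad
  0\leq\dot\rho\leq1,\qquad |\dot p_i|\leq1,\ \ i=1,2.$$
Player II controls $y=(\eta_+,\eta_-,\theta,z_1,q_1,z_2,q_2)\in\R^{2d+11}$,
where $z_1,z_2\in\R^n$ and the other entries are scalars. The polytope $Q$ is
given by
$$\dot\eta_+,\ \dot\eta_-,\ \dot\theta\in[0,1],\qquad
  \|\dot z_i\|+|\dot q_i|\leq1,\ \ i=1,2.$$
Introduce the following affine functions of the state:
$$I=(I_1,I_2)\triangleq(1-a,\,2-a-b),\qquad m\triangleq e+\eta_+-\eta_-,$$
$$\eta\triangleq\eta_++\eta_-,\qquad r_i\triangleq p_i-q_i .$$
We call $I$ the offer, $z_i$ the $i$-th marker and $r_i$ its label. For
$J\in\R^2$ let $G(X,J)$ be the largest of the numbers
\begin{equation}\label{checks}
 0,\qquad r_1-\|z_1-w(J)\|,\qquad \gamma(z_i)-r_i,\qquad
 r_j-r_i-\|z_j-\Phi(z_i)\|,
\end{equation}
where $(i,j)$ runs over $(1,2)$ and $(2,1)$. Put
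\begin{align*}
 \Delta&\triangleq|14-\rho|+|m|+G(X,I)+{\rm dist}(I,[0,1]^2),\\
 A&\triangleq-(\rho-3)^+-(1-\eta)^+,\\
 B&\triangleq\max\{I_1-2\theta,\,-|I_1|\}-2\Delta,\\
 S&\triangleq I_2+\max\big\{-\theta-\Delta,\
      \min\{2|m|+G(X,I),\,2\theta-2\}\big\},\\
 C&\triangleq5(\rho-3)^+-1-\min\{\eta,1\}.
\end{align*}
The payoffs are
\begin{equation}\label{payoffs}
 \sigma_1\triangleq\max\{A,B\},\qquad
 \sigma_2\triangleq\min\big\{\max\{S,-1\},\,C\big\}.
\end{equation}
They are rational piecewise linear functions of $(X,c)$.

\begin{Pl}\label{pl_game}
If $Z(c)$ meets $\{0\}\times[0,1]$, then the Nash value of this game is $Z(c)$.
\end{Pl}

The game is meant to be played as follows. Player I makes the offer $I$. By
raising $\rho$ he then gives up his means of punishing Player II. After that
Player II may challenge the offer by raising $\theta$. The markers bring him a
positive bonus $G$ exactly when the offer is outside $Z(c)$. The term $2|m|$
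compensates him if the offer is changed in reply. Thus only offers from $Z(c)$
can stand. Finally, an offer from $Z(c)$ with $I_1=0$ secures Player I the
payoff $0$. This excludes the outcomes in which a challenge succeeds, since they
give him less.

\section{Realization of compact sets as Nash values}\label{sec_proofs}

We begin with three lemmas on the game of section \ref{sec_ex}. Write $Z=Z(c)$
and put
$$W(z)\triangleq\sup_{k\geq0}\gamma(\Phi^k(z)),\qquad z\in\R^n .$$
Each function $\gamma\circ\Phi^k$ is nonnegative, $1$-Lipschitz and vanishes at
$0$. Hence $W$ is finite and has the same properties. Moreover $W\geq\gamma$ and
$W\geq W\circ\Phi$. By (\ref{orbit}), a point $J\in[0,1]^2$ belongs to $Z$ if
and only if $W(w(J))=0$.

We say that the labels are \emph{correct} if $r_i=W(z_i)$ for $i=1,2$. They are
correct whenever all $z_i$, $p_i$, $q_i$ vanish.

\begin{Lm}\label{lm_markers}
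{\rm (i)} If the labels are correct at some position, then Player I can keep
them correct using only $p_1,p_2$. If the labels are correct, then $G(X,J)=0$
for all $J\in Z$.

{\rm (ii)} Let $J\in[0,1]^2\setminus Z$. There is $\delta\in(0,1)$ such that,
from any position reachable at time $5$, Player II can ensure
$G(X(14),J)\geq\delta$ using only $z_1,q_1,z_2,q_2$.
\end{Lm}

\begin{proof}
(i) Player I puts $p_i(t)=q_i(t)+W(z_i(t))$. This is admissible, because
$|\dot p_i|\leq|\dot q_i|+\|\dot z_i\|\leq1$. For $J\in Z$ we have
$$W(z_1)\leq\|z_1-w(J)\|,\qquad \gamma(z_i)\leq W(z_i),$$
$$W(z_j)-\|z_j-\Phi(z_i)\|\leq W(\Phi(z_i))\leq W(z_i).$$
So with correct labels none of the numbers (\ref{checks}) is positive.

(ii) Put $w_k=\Phi^k(w(J))$. Choose $N$ with $\gamma(w_N)>0$ and let
$\delta=\gamma(w_N)/(N+2)$. By (\ref{orbit}), $w_k\in[0,2^{-k}/n]^n$. In
particular $\gamma(w_N)\leq\|w_N\|\leq1$, so $\delta<1$.

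Player II can \emph{hold} the $i$-th marker by choosing $\dot z_i=0$,
$\dot q_i=\dot p_i$. Then neither the marker nor its label changes.

Since $\|z_i(5)\|\leq5$, he can bring both markers to $w_0$ at time $11$. Put
$\ell_0=r_1(11)$. Then he makes steps $k=1,\dots,N$. At step $1$ he holds the
first marker and moves the second one to $w_1$. At step $k\geq2$ he holds the
marker that has just arrived at $w_{k-1}$ and moves the other one from $w_{k-2}$
to $w_k$. Let $\ell_k$ be the label of the moved marker at the end of step $k$.
At unit speed step $1$ takes time at most $1$, and step $k\geq2$ takes time at
most $2^{-(k-2)}$. Thus all steps are finished by time $14$.

By (\ref{checks}), the quantity $G(X,J)$ is at least $\ell_0$ at time $11$. It
is at least $\ell_k-\ell_{k-1}$ at the end of step $k$. It is at least
$\gamma(w_N)-\ell_N$ at the end of step $N$ (at time $11$ if $N=0$). These $N+2$
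lower bounds add up to $\gamma(w_N)$, so one of them is at least $\delta$. At
the first of the listed moments at which $G(X,J)\geq\delta$, Player II stops the
procedure and holds both markers until time $14$.
\end{proof}

\begin{Lm}\label{lm_challenge}
Let $X(\cdot)\in{\rm Sol}$ and $\rho(5)\geq4$. Then
$\omega_2(5,X(5))\geq I_2(5)$. The inequality is strict if
$I(5)\in[0,1]^2\setminus Z$.
\end{Lm}

\begin{proof}
Put $J=I(5)$ and consider the game starting from $(5,X(5))$. If
$J\in[0,1]^2\setminus Z$, take $\delta$ and the strategy for the markers from
Lemma \ref{lm_markers}(ii). Otherwise take $\delta=0$ and any such strategy. In
both cases $G(X(14),J)\geq\delta$. In addition, Player II chooses
$\dot\theta=1$. He chooses $(\dot\eta_+,\dot\eta_-)=(1,0)$ if $m(5)\geq0$, and
$(\dot\eta_+,\dot\eta_-)=(0,1)$ otherwise.

Fix any control of Player I, and let $h\in[0,9]$ be the increment of $a+b$ on
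$[5,14]$. At time $14$ we have
$$I_2=J_2-h,\qquad |m|\geq\int_5^{14}(1-|\dot e|)\,dt\geq h,\qquad
  \|w(I)-w(J)\|\leq \frac{2h}{n}\leq h .$$
The last inequality gives $G(X,I)\geq\delta-h$. Hence
$2|m|+G(X,I)\geq h+\delta$. Also $2\theta-2\geq16>h+\delta$. Therefore
$S\geq J_2+\delta$. Finally, $\rho\geq4$ and $J_2\leq2$ give
$C\geq3>J_2+\delta$. So Player II ensures $\sigma_2\geq J_2+\delta$.
\end{proof}

For $J\in[0,1]^2$ the equality $I=J$ means that $a=1-J_1$ and $b=1+J_1-J_2$.
These numbers are nonnegative and their sum is at most $2$. Thus Player I can
reach them at time $2$ by a uniform motion with $e=0$, and keep $a,b$ constant
afterwards. In this case we say that he \emph{offers} $J$. From time $2$ on he
may then use any $\dot e\in[-1,1]$. In particular, he can keep $m$ constant.

\begin{Lm}\label{lm_start}
If $Z$ meets $\{0\}\times[0,1]$, then $\omega_1(0,0)\geq0$ and
$\omega_2(0,0)\geq-1$.
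\end{Lm}

\begin{proof}
If Player II keeps $\eta=0$, then $C\geq-1$, and so $\sigma_2\geq-1$.

Now choose $J^*\in Z$ with $J^*_1=0$. Player I offers $J^*$, keeps the labels
correct, and takes $\rho(t)=t$ on $[0,3]$. From time $2$ he moves $e$ at unit
speed against the sign of $m(2)$ until $m$ vanishes. Afterwards he keeps $m=0$.

Suppose that $m$ does not vanish on $[2,3]$. Then $|e(3)|=1$, and $e(3)$ and
$m(3)$ have opposite signs. Hence $\eta(3)>1$. In this case Player I keeps
$\rho=3$ until the end and obtains $A=0$.

Otherwise he continues with $\rho(t)=t$. At time $14$ we have $I=J^*$ and $m=0$,
and $G(X,I)=0$ by Lemma \ref{lm_markers}(i). Hence $\Delta=0$ and $B=0$. In both
cases $\sigma_1\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pl_game}]
First we show that $Z\subset\N$. Let $J\in Z$. Consider the motion in which
Player I offers $J$, $\rho(t)=t$, and all coordinates other than $a,b,\rho$ stay
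at zero. At time $14$ we have $\theta=\Delta=0$, $A<0$, $B=J_1$, $S=J_2$ and
$C>1$. So $\sigma(X(14))=J$. It remains to check the inequalities in
(\ref{char}). Note that at every state
\begin{equation}\label{upper}
 \sigma_1\leq\max\{0,\,I_1-2\theta\}.
\end{equation}

Let $t\leq2$. From $(t,X(t))$ Player II can ensure $\theta(14)\geq1$. Since
$I_1\leq1$, inequality (\ref{upper}) gives $\omega_1(t,X(t))\leq0\leq J_1$.
Player I can stop $\rho$, and then $C\leq-1$. So
$\omega_2(t,X(t))\leq-1<J_2$.

Let $t\geq2$. Since $I_1$ cannot increase, (\ref{upper}) gives
$\omega_1(t,X(t))\leq J_1$. Player I can keep $I=J$, $m=0$ and the labels
correct. Then $G(X,I)=0$ and $S\leq J_2$ at time $14$. So
$\omega_2(t,X(t))\leq J_2$. Thus $J\in\N$.

Now we show that $\N\subset Z$. Let $J\in\N$, and let $X(\cdot)$ satisfy
(\ref{char}). Quantities without a time argument are taken at $X(14)$. By Lemma
\ref{lm_start}, $J_1\geq0$ and $J_2\geq-1$.

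If $A\geq0$, then $\rho\leq3$ and $\eta\geq1$. This gives $J_2\leq C=-2$, a
contradiction. Hence $J_1=B\geq0$. Since $B\leq1-2\Delta$, we get
$\Delta\leq1/2$. It follows that $I_2\geq-1/2$ and $\rho(14)>13$. The latter
implies $\rho(5)>4$. By (\ref{char}) and Lemma \ref{lm_challenge},
$$J_2\geq\omega_2(5,X(5))\geq I_2(5)\geq I_2\geq-1/2 .$$
As $J_2\leq\max\{S,-1\}$, we obtain
\begin{equation}\label{chain}
 S\geq J_2\geq\omega_2(5,X(5))\geq I_2(5)\geq I_2 .
\end{equation}

We claim that $\Delta=0$ and $J_1=I_1$. If $\theta<1$, then the minimum in the
definition of $S$ is negative. So $S\geq I_2$ forces $\theta=\Delta=0$, and then
$B=I_1$. If $\theta\geq1$, then $I_1-2\theta<0$. So $B\geq0$ forces
$I_1=\Delta=0$, and again $B=I_1$. The claim is proved.

From $\Delta=0$ we get $I\in[0,1]^2$, $m=0$ and $G(X,I)=0$. Hence $S\leq I_2$,
and all inequalities in (\ref{chain}) are equalities. In particular $J=I$, and
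$a+b$ is constant on $[5,14]$. Both $a$ and $b$ are nondecreasing, so
$I(5)=I=J$. Thus $I(5)\in[0,1]^2$ and $\omega_2(5,X(5))=I_2(5)$. By the second
statement of Lemma \ref{lm_challenge}, $J\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_univ}]
Let $\Lambda(s)=1-|2s-1|$ be the tent map. Take $d=3$ and
$$F(c)=\big(\Lambda(c_1),\Lambda(c_2),\Lambda(c_3)\big),$$
$$g(J,c)=2\min\{c_3-1/2,\,1-c_3\}-|J-(c_1,c_2)|_\infty .$$
By Proposition \ref{pl_game} it suffices to find $c$ with $Z(c)=K$. If
$K=[0,1]^2$, take $c=0$.

Otherwise consider the closed dyadic subsquares of $[0,1]^2$ whose side is at
most $1/4$ and whose $|\cdot|_\infty$-distance from $K$ is at least twice the
side. There are infinitely many of them, and they cover $[0,1]^2\setminus K$.
List them as $D_1,D_2,\dots$, and let $2^{-n_j}$ be the side of $D_j$. Put
$k_1=0$ and $k_{j+1}=k_j+n_j$.

The map $\Lambda^{l}$ sends each dyadic interval of length $2^{-l}$ onto
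$[0,1]$. Hence any finite number of the conditions
$$\big(\Lambda^{k_j}(c_1),\Lambda^{k_j}(c_2)\big)\in D_j,\qquad j=1,2,\dots,$$
can be satisfied simultaneously. By compactness some $(c_1,c_2)\in[0,1]^2$
satisfies all of them.

Next put
$$\delta_j=2^{-n_j}-2^{-n_j-n_{j+1}}+2^{-n_j-n_{j+1}-n_{j+2}}-\dots,
  \qquad c_3=1-\delta_1 .$$
Then $2^{n_j}\delta_j=1-\delta_{j+1}$ and
$\frac34\,2^{-n_j}<\delta_j<2^{-n_j}\leq\frac14$. By induction,
$$\Lambda^{k_j}(c_3)=1-\delta_j,\qquad
  \Lambda^{k_j+l}(c_3)=2^l\delta_j<1/2\quad\text{for }0<l<n_j .$$
So $g(\cdot,F^k(c))$ is negative unless $k$ is one of the $k_j$. For $k=k_j$ it
is positive exactly on an open square of radius $2\delta_j$ centered at a point
of $D_j$. This square contains $D_j$ and does not meet $K$. Therefore $Z(c)=K$.

Finally, every nonempty compact subset of $\R^2$ has the form
$\lambda K+(\kappa_1,\kappa_2)$ with $K$ as above. By (\ref{char}), replacing
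$\sigma_i$ with $\lambda\sigma_i+\kappa_i$ transforms $\N$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_eff}]
Let $K$ be effectively closed. After a rational translation and dilation we may
assume that $K\subset[0,1]^2$ and that $K$ meets $\{0\}\times[0,1]$. Consider
the triples $(\alpha_1,\alpha_2,\alpha_3)$ of dyadic rationals in $[0,1)$ for
which the open square with center $(\alpha_1,\alpha_2)$ and radius $\alpha_3>0$
lies in one of the squares enumerating $\R^2\setminus K$. These triples are
recursively enumerable. Their squares do not meet $K$ and cover
$[0,1]^2\setminus K$.

Any dyadic rational in $[0,1)$ can be written into a register by the operations
$\alpha\mapsto0$, $\alpha\mapsto\alpha/2$, $\alpha\mapsto(\alpha+1)/2$. Every
program can be simulated by a machine with two counters \cite[Chapter 14]{Min}.
So we can construct a nonterminating deterministic machine with states
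$0,\dots,N$, two counters and three such write-only registers, which works as
follows. It writes the above triples into the registers one after another. It
passes through state $N$ each time a triple has been completed, and at no other
time.

Code the configuration with state $j$ and counter values $\nu_1,\nu_2$ by the
point
$$\big(j/N,\ 2^{-\nu_1},\ 2^{-\nu_2},\ \alpha_1,\alpha_2,\alpha_3\big)
  \in[0,1]^6 .$$
Consider the boxes $E=\{j/N\}\times E'\times E''\times[0,1]^3$, where each of
$E'$, $E''$ is $[0,1/2]$ or $\{1\}$. A box determines the state and the results
of the tests for zero. Hence on the codes in $E$ one step of the machine is
given by a rational affine map $F_E$.

There are finitely many boxes, and they are compact and pairwise disjoint. So
for a large integer $L$, which can be computed, the map with coordinates
$$\min_E\big\{(F_E)_l(c)+L\,{\rm dist}(c,E)\big\},\qquad l=1,\dots,6,$$
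agrees with $F_E$ on each $E$. Truncate its coordinates to $[0,1]$ and call the
result $F$. Put
$$g(J,c)=\min\big\{Nc_1-N+1,\ c_6-|J-(c_4,c_5)|_\infty\big\}.$$
At the code of a configuration, $g(J,\cdot)$ is positive if and only if the
state is $N$ and $J$ lies in the square stored in the registers. Thus
$Z(c^0)=K$, where $c^0$ is the code of the initial configuration. The point
$c^0$ is rational, so Proposition \ref{pl_game} with $d=6$ gives the required
game. All steps after the initial normalization of $K$ are algorithmic.

Conversely, consider a rational polyhedral game. The functions $\omega_i$ are
Lipschitz, with constants that can be computed from the data. Let us check that
they can be computed at rational positions with any accuracy. Divide $[t,T]$
into $N$ equal steps and put
$$V^-=\max_{u_1\in P}\min_{v_1\in Q}\cdots\max_{u_N\in P}\min_{v_N\in Q}
  \sigma_1\Big(X+\frac{T-t}{N}\sum_{k=1}^N(u_k,v_k)\Big).$$
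Define $V^+$ in the same way with the order reversed inside each step. Since $P$
and $Q$ are convex, $V^-\leq\omega_1(t,X)\leq V^+$. Fixing $v_1$ in $V^+$ gives
an upper bound for $V^+$. After renumbering, this bound is the expression for
$V^-$ with the last minimum replaced by a fixed choice. Hence
$$V^+-V^-\leq{\rm Lip}(\sigma_1)\,{\rm diam}(Q)\,T/N .$$
The number $V^-$ is approximated by taking finite nets in $P$ and $Q$. The same
argument applies to $\omega_2$.

Now put
$$\Psi(J)=\min_{X(\cdot)\in{\rm Sol}}\max\Big\{|\sigma(X(T))-J|_\infty,\
  \max_{t,i}\big(\omega_i(t,X(t))-J_i\big)\Big\}.$$
This function is nonnegative and $1$-Lipschitz with respect to
$|\cdot|_\infty$. By (\ref{char}) it vanishes exactly on $\N$. For every
rational $\varepsilon>0$ one can list a finite $\varepsilon$-net in ${\rm Sol}$
consisting of rational broken lines. So $\Psi$ can be computed at rational
points with any accuracy. Therefore the open squares with rational center $J$
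and rational radius less than $\Psi(J)$ form a recursively enumerable family.
Their union is $\R^2\setminus\N$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor_noncomp} and \ref{cor_noapprox}]
By a theorem of Kleene there are disjoint recursively enumerable sets $M_0,M_1$
of positive integers such that no recursive set contains $M_0$ and is disjoint
from $M_1$ (see \cite{Rog}).

We use the standard example of an effectively closed set without computable
points. Let $Y$ consist of the numbers $\sum_{k\geq1}2\epsilon_k3^{-k}$ such
that $\epsilon_k\in\{0,1\}$ and $\epsilon_k=i$ whenever $k\in M_i$. The set
$K=\{0\}\times Y$ is nonempty, compact and effectively closed. The digits
$\epsilon_k$ of a computable point of the Cantor set form a recursive sequence.
For a point of $Y$ they would separate $M_0$ from $M_1$. So $K$ has no
computable points, and Corollary \ref{cor_noncomp} follows from Theorem
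\ref{th_eff}.

Next let $K_k=\{(0,i)\}$ if $k\in M_i$, and let $K_k=\{(0,0),(0,1)\}$ if
$k\notin M_0\cup M_1$. The complement of $K_k$ can be enumerated uniformly in
$k$. By Theorem \ref{th_eff} we can compute from $k$ a rational game with Nash
value $K_k$. Suppose that an algorithm finds a rational point $J^k$ with
${\rm dist}(J^k,K_k)<1/2$. Then the recursive set $\{k:J^k_2<1/2\}$ contains
$M_0$ and is disjoint from $M_1$. This contradiction proves Corollary
\ref{cor_noapprox}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pl_convex}]
The function $\omega_i$ is the viscosity solution of the problem
$\partial_t\omega_i+H_i(\nabla\omega_i)=0$, $\omega_i(T,\cdot)=\sigma_i$
\cite{ES}. The Hamiltonian $H_i$ is piecewise linear, since $P$ and $Q$ are
polytopes. If $\sigma_i$ is convex, then Hopf's formula \cite{BE} gives
$$\omega_i(t,X)=\max_s\big\{\langle s,X\rangle+(T-t)H_i(s)-\sigma_i^*(s)\big\},$$
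where $\sigma_i^*$ is the conjugate function. The domain of $\sigma_i^*$ splits
into finitely many polytopes on which both $H_i$ and $\sigma_i^*$ are affine.
The maximum is attained at a vertex of one of them. So $\omega_i$ is piecewise
linear. If $\sigma_i$ is concave, the same argument applies to $-\omega_i$.

It follows that the set
$$\{(t,X,J):\ t\in[0,T],\ \omega_i(t,X)\leq J_i,\ i=1,2\}$$
is a union of closed convex polyhedra $E_1,\dots,E_M$. Let $X(\cdot)$ satisfy
(\ref{char}), and consider the curve $(t,X(t),J)$. Take a polyhedron containing
its initial point, and join this point by a chord to the last point of the curve
in that polyhedron. If time $T$ has not been reached, the rest of the curve lies
in the other polyhedra. By closedness so does its initial point, and we repeat
the procedure with one polyhedron fewer. The velocities of the chords belong to
the convex set $P\times Q$. Thus (\ref{char}) holds for a broken line with at
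most $M$ links, each lying in one $E_j$.

Fix the sequence of polyhedra, and fix a polyhedron of linearity of $\sigma$
containing the endpoint. There are finitely many choices. For each of them the
conditions on $J$ and on the vertices $(t_k,X_k)$ of the broken line form a
finite system of linear inequalities. Hence the bounded set $\N$ is a finite
union of projections of convex polyhedra.
\end{proof}

\end{document}
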